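\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ff}{\mathfrak f}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\bH}{\mathbb H}
\newcommand{\bW}{\mathbb W}
\newcommand{\bU}{\mathbb U}
\newcommand{\bV}{\mathbb V}
\newcommand{\dG}{\mathrm d\Gamma}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\step}[1]{\par\medskip\noindent{\sc #1}\par\noindent}

\title{Approximate controllability of the $N$-body Coulomb Schr\"odinger equation in a fixed time by localized potentials}
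\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ spinless bosons or fermions with Coulomb interaction in a smooth bounded domain of $\R^3$. They are driven by a real one-body potential acting only in a connected open set from which the wave equation is observable. We prove that eleven scalar controls, of unrestricted amplitude, bring the propagator arbitrarily close in the strong topology to any unitary operator of the $N$-particle space. The time needed depends on the system, but neither on the target nor on the accuracy. The particles are first absorbed in the control region, and the absorbed wave then serves as the source of a control which cancels what is left. The result holds in dimension $d$, with $2d+5$ controls, for the interactions $|x|^{-\alpha}$ with $0<\alpha\le1$ and $\alpha<d/2$. When $N\ge2$, it fails for every smooth interaction.
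\end{abstract}

\noindent{\em Keywords:} Schr\"odinger equation, many-body systems, Coulomb interaction, bilinear control, localized control, minimal time.

\section{Introduction}

Localized source terms and boundary values are known to control the linear Schr\"odinger equation exactly. This has been shown by multipliers \cite{Lions,Mach}, by propagation of singularities \cite{Leb}, by resolvent estimates \cite{BZ}, and by flatness \cite{MRR}. The construction of Martin, Rosier and Rouchon \cite{MRR} has two steps: the wave first escapes as if the controlled boundary were absent, and an explicit control then removes the remainder.

Such controls depend on the initial state and do not conserve probability. A quantum system is driven instead by a real potential, which must be the same for all initial states if a unitary operation is to be performed. For this bilinear problem, exact controllability meets the obstruction of \cite{BMS}, and was obtained in one dimension in spaces of regular functions \cite{BL,MN}. Lie algebraic methods \cite{CMSB,BCCS} give approximate controllability of states and of propagators, in a time which depends on the target and on the accuracy. Small-time results were derived from fast changes of phase in \cite{DN}, and from fast dilations and diffeomorphisms in \cite{BP1,BP2}. See \cite{Par,Ner,BDR} for recent progress, which includes nonlinear equations and exact controllability on the circle.

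These small-time results concern a one-particle wave function and potentials acting on the whole space. When the potentials vanish on an open set, a positive time is needed (see \cite{BBS} and Section \ref{sec4}), and the question is whether some finite time suffices. Interacting particles raise a further difficulty. An external potential $\sum_jV(t,x_j)$ creates no entanglement by itself, and it has no hold on the particles which are outside the control region. For finite spin systems, Burgarth and Giovannetti \cite{BG} showed how to drain the state into an auxiliary memory by local operations, with an error tending to zero as the time tends to infinity. We know of no result in a fixed time for the $N$-body equation with localized potentials.

We prove such a result for $N$ spinless bosons or fermions in a smooth bounded domain $\Omega\subset\R^d$. The interaction is $g|x|^{-\alpha}$ with $g\neq0$, $0<\alpha\le1$ and $\alpha<d/2$, which includes the Coulomb interaction in dimension three. The potential is a combination of $2d+5$ fixed profiles vanishing outside a connected open set $\omega$ from which the wave equation is observable. For instance, $\omega$ may be an arbitrarily thin layer along the boundary of a ball of $\R^3$, or any subinterval when $d=1$. We show that there is a time $T_N$ such that, for each $T>T_N$, the propagators at time $T$ are strongly dense in the whole unitary group of the $N$-particle space. We do not estimate the size of the controls, nor the growth of $T_N$ with $N$.

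The proof follows the two steps of \cite{MRR}. The particles are first absorbed into a memory, as in \cite{BG}; here the memory consists of modes concentrated near one point of $\omega$. This leaves a small remainder. The main new idea is that the memory then holds an almost isometric copy of the unknown initial state. A unitary operation on the memory can therefore turn a small part of this copy into the incoming wave which cancels the remainder. One such cancellation lowers by one the largest number of particles which may be found outside the memory, so that $N$ of them suffice.

The operations on the memory have to be fast. We obtain them by localizing in a ball the phases of \cite{DN} and the flows and time contraction of \cite{BP1,BP2}, and by compressing the particles until the singularity of the interaction entangles them in a short time. That one interaction and all one-body operations generate everything is familiar in finite dimension, see \cite{OZ}.

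Section \ref{sec2} introduces the system and shows in Proposition \ref{prop1} that the operations inside $\omega$ take no time. Section \ref{sec3} contains the controllability result, Theorem \ref{thm1}. In Section \ref{sec4}, Theorem \ref{thm2} shows that the time cannot be arbitrarily small unless $\omega$ is dense, and that no fixed time works when $N\ge2$ and the interaction is smooth.

We end with some notation. If $E$ is a closed subspace of a separable Hilbert space, $\cU(E)$ is the group of unitary operators of $E$, extended by the identity on $E^\perp$. It carries the strong topology, for which it is a metrizable group. If $E_1\subset E_2\subset\cdots$ have a dense union in $E$, then $\bigcup\cU(E_n)$ is dense in $\cU(E)$. We write $|f\rangle\langle f'|$ for the map $\psi\mapsto\langle\psi,f'\rangle f$.

The statistics is fixed once and for all. We denote by $E^{[k]}$ the $k$-th symmetric (bosons) or antisymmetric (fermions) tensor power of $E$, with $E^{[0]}=\C$, and by $\Pi$ the projection of $E^{\otimes k}$ onto it. For a one-particle operator $b$, we set $\Gamma(b)=b\otimes\dots\otimes b$ and $\dG(b)=\sum_jb_j$, where $b_j$ acts on the $j$-th factor. The creation and annihilation operators are $a^*(f)$ and $a(f)$. We use the unitary identification
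\begin{equation}\label{exp}
(E\oplus E')^{[n]}=\bigoplus_{k=0}^nE^{[k]}\otimes E'^{[n-k]},
\end{equation}
in which the $k$-th component of a vector is $\binom nk^{1/2}$ times its projection on $E^{\otimes k}\otimes E'^{\otimes(n-k)}$.

Finally, we need the Trotter--Kato theorem in the following form \cite[Chapter 1, Theorem 6.1]{EK}. Let $A$ be self-adjoint on $E$, let $A_n$ be self-adjoint on $E'$, and let $J_n:E\to E'$ be uniformly bounded. Assume that for each $\psi$ in a core of $A$ there are $\psi_n\in D(A_n)$ with $\psi_n-J_n\psi\to0$ and $A_n\psi_n-J_nA\psi\to0$. Then
\begin{equation}\label{TK}
e^{-itA_n}J_n-J_ne^{-itA}\to0\quad\text{strongly, locally uniformly in }t.
\end{equation}
Unless otherwise stated, we take $J_n=I$.

\section{Controllability inside the control region}\label{sec2}

Let $\Omega\subset\R^d$ be a smooth, bounded, connected open set, and let $\omega\subset\Omega$ be a nonempty connected open set. Let $q\in L^\infty(\Omega;\R)$ and
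\begin{equation}\label{w}
w(x)=g|x|^{-\alpha},\qquad g\in\R\setminus\{0\},\quad 0<\alpha\le1,\quad\alpha<d/2 .
\end{equation}
Set $\fh=L^2(\Omega)$ and $\cH=\fh^{[N]}$. We study the system
\begin{align}
i\theta_t&=H\theta+\sum_{j=1}^NV(t,x_j)\,\theta &&\text{in }(0,T)\times\Omega^N,\label{S1}\\
\theta&=0&&\text{on }(0,T)\times\partial(\Omega^N),\label{S2}\\
\theta(0)&=\theta_0\in\cH,\label{S3}
\end{align}
where
\[
H=\sum_{j=1}^N\big(-\Delta_j+q(x_j)\big)+\sum_{i<j}w(x_i-x_j),\qquad V(t,x)=\sum_{l=1}^{2d+5}u_l(t)\mu_l(x).
\]
The controls $u_l$ are real, and we write $\theta(t)=U_u(t)\theta_0$.

If $r$ is one of the functions $|x_i-x_j|$ or $|x_j|$, Hardy's inequality in the variable $x_j$ gives
\begin{equation}\label{hardy}
\|r^{-\alpha}v\|\le C\|v\|^{1-\alpha}\|\nabla v\|^\alpha,\qquad v\in H^1_0(\Omega^k).
\end{equation}
Hence $H$ is self-adjoint on the domain of the Dirichlet Laplacian, and it has a compact resolvent. The projections by $\Pi$ of the products of Dirichlet eigenfunctions of $-\Delta$ span a core.

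The profiles $\mu_l$ depend only on $\omega$. Place the origin in $\omega$, and choose $0<r_1<r_0$ such that the closure of $B=\{|x|<r_0\}$ lies in $\omega$. Pick three smooth functions:
\begin{itemize}
\item $\chi$ on $\R^d$, positive in $\omega$ and zero elsewhere;
\item $\zeta$ on $[0,\infty)$, with $\zeta(r)=r$ for $r\le r_1$, $\zeta>0$ on $(0,r_0)$, and $\zeta=0$ on $[r_0,\infty)$;
\item $\beta\ge0$ on $\R^d$, not identically zero, supported in $\{|x|<r_1\}$.
\end{itemize}
With $x=(x^1,\dots,x^d)$, set
\[
\phi_0=\chi,\qquad\phi_l=x^l\chi\quad(1\le l\le d),\qquad\phi_{d+1}(x)=\int_{|x|}^\infty\zeta(r)\,dr .
\]
The $2d+5$ profiles are the $\phi_l$, the $|\nabla\phi_l|^2$, and $\beta$. They are smooth and vanish outside $\omega$.

For $T\ge0$, let $\cR_T$ be the set of the $U\in\cU(\cH)$ which are strong limits of propagators $U_{u^n}(T^n)$, with $u^n$ piecewise constant and $T^n\to T$. Concatenation gives $\cR_T\cR_{T'}\subset\cR_{T+T'}$. By a diagonal argument, a unitary limit of elements of $\cR_{T^n}$ with $T^n\to T$ belongs to $\cR_T$. In particular $\cR_0$ is a closed semigroup.

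A {\em local Hamiltonian} is an operator on $\cH$ of the form
\[
A=\sum_{k=1}^N\Pi\,(A_k\otimes I)\,\Pi ,
\]
where $A_k$ is a self-adjoint Hilbert--Schmidt operator on $L^2(\omega^k)$, extended by zero to $L^2(\Omega^k)$. Our first result requires no geometric condition on $\omega$.

\begin{prop}\label{prop1}
If $A$ is a local Hamiltonian, then $e^{-iA}\in\cR_0$, and $e^{-it(H+A)}\in\cR_t$ for all $t\ge0$.
\end{prop}

\begin{proof}
The second assertion follows from the first by Trotter's product formula. To prove the first, introduce the closed semigroup
\[
\cG=\{v\in\cU(\fh):\ \Gamma(v)\in\cR_0\}.
\]
For $\mathcal S=\cG$ or $\cR_0$, let $\Lie(\mathcal S)$ be the complex span of the bounded self-adjoint operators $A$ such that $e^{itA}\in\mathcal S$ for all $t\in\R$. By the product and commutator formulas, $\Lie(\mathcal S)$ is a norm-closed Lie algebra, and $e^{iA}\in\mathcal S$ for each of its self-adjoint elements $A$. It is invariant under conjugation by $v$ whenever $v^{\pm1}\in\mathcal S$.

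\step{Step 1. Phases and flows.}
Let $\mu$ be a profile and $c\in\R$. By \eqref{TK}, the propagator $\exp(-i\tau(H+\frac c\tau\dG(\mu)))$ tends to $\Gamma(e^{-ic\mu})$ as $\tau\to0^+$. Thus $e^{-ic\mu}\in\cG$.

Let $\phi$ be one of the $\phi_l$. The flow $\Phi_s$ of $\nabla\phi$ fixes the complement of $\omega$. With $X=\nabla\phi\cdot\nabla+\frac12\Delta\phi$, we have $e^{-sX}f=|\det D\Phi_{-s}|^{1/2}f\circ\Phi_{-s}$. For $s\in\R$ and $\tau>0$, a direct computation gives
\[
\Gamma\big(e^{-\frac{is\phi}{2\tau}}\big)\exp\Big(-i\tau\Big(H-\frac{s^2}{4\tau^2}\dG(|\nabla\phi|^2)\Big)\Big)\Gamma\big(e^{\frac{is\phi}{2\tau}}\big)=\exp\big(-i\tau H-s\,\dG(X)\big).
\]
This operator belongs to $\cR_\tau$. The projected products of functions in $C_c^\infty(\Omega)$ span a dense subspace of $\cH$ contained in $D(H)$ and invariant under $\Gamma(e^{-sX})$. This subspace is therefore a core of $i\,\dG(X)$. Letting $\tau\to0$ and using \eqref{TK}, we obtain $e^{-sX}\in\cG$.

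Since $\nabla\phi_l-x^l\nabla\phi_0=\chi\nabla x^l$ for $1\le l\le d$, the fields $\nabla\phi_l$ span $\R^d$ at each point of $\omega$. The group $\mathcal F$ generated by their flows thus has open orbits in $\omega$. As $\omega$ is connected, $\mathcal F$ acts transitively on it.

Let $\mathcal P$ be the space of the $V\in L^\infty(\omega;\R)$ such that $e^{itV}\in\cG$ for all $t\in\R$. Conjugation by the operators $e^{-sX}$ shows that $\mathcal P$ is stable under composition with $\mathcal F$. The flow of $\nabla\phi_{d+1}$ is $x\mapsto e^{-s}x$ for $|x|\le r_1$ and $s\ge0$. Hence $\mathcal P$ contains $\beta(e^s\gamma(x))$ for all $s\ge0$ and $\gamma\in\mathcal F$. Normalized in $L^1$, these functions form an approximate identity at $\gamma^{-1}(0)$, which is an arbitrary point of $\omega$. A function of $L^2(\omega)$ orthogonal to $\mathcal P$ therefore vanishes at its Lebesgue points, and $\mathcal P$ is dense in $L^2(\omega;\R)$. Since $V_n\to V$ in $L^2$ implies $e^{iV_n}\to e^{iV}$ strongly, we obtain, with Trotter's formula,
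\begin{equation}\label{allV}
e^{iV}\in\cG,\qquad e^{-it(H+\dG(V))}\in\cR_t,\qquad V\in L^\infty(\omega;\R),\ t\ge0 .
\end{equation}

\step{Step 2. A harmonic trap at a small scale.}
From now on, $\Phi_s$ and $X$ are those of $\phi_{d+1}$. The flow draws every point of $B$ to the origin, and fixes the complement of $B$. Hence $F(x)=\lim_{s\to\infty}e^s\Phi_s(x)$ is a diffeomorphism from $B$ onto $\R^d$, with $F\circ\Phi_s=e^{-s}F$ and $F(x)=x$ for $|x|\le r_1$. We identify $L^2(B)$ with $L^2(\R^d)$ by the unitary change of variable $y=F(x)$. Put $h=e^{-s}$. Then $e^{-sX}$ is the identity on $L^2(\Omega\setminus B)$, and it maps a function $f(y)$ supported in $\{|y|<r_1/h\}$ to $h^{-d/2}f(x/h)$.

Let $\mathsf o$ be the operator equal to $-\Delta_y+|y|^2-d$ on $L^2(B)$ and to $0$ on $L^2(\Omega\setminus B)$. Let $K_0=\dG(\mathsf o)$. Its eigenvalues are even integers, so $e^{-i\pi K_0}=I$. For $0<h<1$, set
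\[
V_h=h^{-2}\big(|x/h|^2-d\big)1_B,\qquad K_h=\Gamma(e^{sX})\,h^2\big(H+\dG(V_h)\big)\,\Gamma(e^{-sX}).
\]
By Step 1, $e^{-itK_h}\in\cR_{th^2}$ for $t\ge0$.

Let $\cD$ be spanned by the projected products of Hermite functions of $y$ and of functions in $C_c^\infty(\Omega\setminus\overline B)$. It is a core of $K_0$. Fix $\kappa\in C_c^\infty(\{|y|<r_1\})$ equal to $1$ near $0$. For $\psi\in\cD$, let $\psi_h$ be obtained by multiplying each Hermite factor by $\kappa(hy)$. Then
\begin{equation}\label{zoom}
\psi_h=\psi+O(h^2),\qquad K_h\psi_h=K_0\psi+\eta\,W\psi+O(h^2),\qquad\eta=h^{2-\alpha},
\end{equation}
where $W=\sum_{i<j}1_B(x_i)1_B(x_j)\,w(y_i-y_j)$. Indeed, the errors due to the cutoff are $O(h^\infty)$, and the interaction of two particles in $B$ becomes $h^2w(hy_i-hy_j)=\eta\,w(y_i-y_j)$. The potential $q$, the kinetic energy of the particles outside $B$, and the interactions involving one of them contribute $O(h^2)$.

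By \eqref{TK}, $e^{-itK_h}\to e^{-itK_0}$ strongly as $h\to0$. Using periodicity, we deduce that
\begin{equation}\label{osc}
e^{-it\mathsf o}\in\cG,\qquad t\in\R .
\end{equation}

We next keep the trap for a longer time. On $\cD$, define
\[
\widetilde W=\frac1\pi\int_0^\pi e^{itK_0}We^{-itK_0}\,dt=\sum_{i<j}\widetilde w_{ij},\qquad\widetilde w=\sum_\lambda E_\lambda\,w(y_1-y_2)\,E_\lambda .
\]
Here the $E_\lambda$ are the eigenprojections of the two-particle oscillator on $L^2(B^2)$, which have finite rank, and $\widetilde w$ vanishes on the orthogonal complement of $L^2(B^2)$.

The operator $\widetilde w$ is bounded. In the variables $(y_1\pm y_2)/\sqrt2$, this reduces to the estimate
\[
\int_0^\pi\big\||y|^{-\alpha/2}e^{-it\mathsf o}f\big\|^2dt\le C\|f\|^2,\qquad f\in L^2(\R^d).
\]
To check it, take $\max(1,d/2)<p<d/\alpha$, so that $b=|y|^{-\alpha/2}1_{\{|y|<1\}}\in L^{2p}$. Mehler's formula and interpolation give $\|b\,e^{-it\mathsf o}\,b\|\le C|\sin2t|^{-d/(2p)}$. This bound is locally integrable, and the $TT^*$ argument concludes.

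Each $\psi\in\cD$ lies in a finite-dimensional subspace of $\cD$ invariant under $K_0$ and $\widetilde W$: bound the total Hermite degree, and take the other factors in a finite-dimensional space. We differentiate $e^{-i(\pi-t)K_h}(e^{-itK_0}\psi)_h$ in $t$ and use \eqref{zoom}. Since $h^2=o(\eta)$, this gives
\[
e^{-i\pi K_h}\psi=\psi-i\eta\int_0^\pi e^{-i(\pi-t)K_h}We^{-itK_0}\psi\,dt+O(h^2)=e^{-i\pi\eta\widetilde W}\psi+o(\eta),
\]
uniformly on the unit ball of that subspace. Let $t\ge0$ and $n=\lfloor t/(\pi\eta)\rfloor$. A telescoping sum shows that $e^{-i\pi nK_h}\to e^{-it\widetilde W}$ strongly. The time spent is $\pi nh^2\le th^\alpha$, which tends to $0$. Hence $e^{-it\widetilde W}\in\cR_0$ for $t\ge0$.

As $\widetilde W$ has an orthonormal basis of eigenvectors, there are $t_n\to\infty$ with $e^{-it_n\widetilde W}\to I$ strongly. Negative values of $t$ follow, and
\begin{equation}\label{two}
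\widetilde W\in\Lie(\cR_0).
\end{equation}

\step{Step 3. One-body operators.}
By \eqref{allV}, $\Lie(\cG)$ contains the bounded functions of $y$. By \eqref{osc}, it is invariant under conjugation by the Fourier transform $e^{-i\pi\mathsf o/4}$. Thus it contains $Z=e^{\Delta_y}$, extended by zero, whose kernel is positive. For disjoint bounded sets $S,S'\subset\R^d$, it also contains
\[
Z'=-[1_S,[1_{S'},Z]]=1_SZ1_{S'}+1_{S'}Z1_S\qquad\text{and}\qquad Z'+[1_S,Z']=2\cdot1_SZ1_{S'} .
\]
The kernels of the operators $1_SZ1_{S'}$ span a dense subspace of $L^2(\R^{2d})$, because the diagonal has measure zero. So $\Lie(\cG)$ contains all Hilbert--Schmidt operators on $L^2(B)$, and $\cU(L^2(B))\subset\cG$. By conjugation, the same is true for the sets $\gamma(B)$, $\gamma\in\mathcal F$, which cover $\omega$.

Suppose that $\cG$ contains $\cU(L^2(O_1))$ and $\cU(L^2(O_2))$, where the open sets $O_1,O_2$ meet. If $E\subset L^2(O_1\cup O_2)$ has finite dimension, choose $v\in\cU(L^2(O_2))$ sending $1_{O_2}E$ into $L^2(O_1\cap O_2)$. Then $vE\subset L^2(O_1)$, so $\cU(E)=v^*\cU(vE)v\subset\cG$. By density, $\cU(L^2(O_1\cup O_2))\subset\cG$. Every compact subset of $\omega$ lies in a connected finite union of sets $\gamma(B)$, whence
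\begin{equation}\label{one}
\cU(L^2(\omega))\subset\cG .
\end{equation}

\step{Step 4. Many-body operators.}
Let $\mathcal M_k$ be the set of the monomials
\[
a^*(e_1)\cdots a^*(e_k)\,a(e_{2k})\cdots a(e_{k+1})=\frac{N!}{(N-k)!}\,\Pi\big(|e_1\otimes\dots\otimes e_k\rangle\langle e_{k+1}\otimes\dots\otimes e_{2k}|\otimes I\big)\Pi ,
\]
where $e_1,\dots,e_{2k}$ are orthonormal in $L^2(\omega)$. The indicator functions of products of $2k$ pairwise disjoint sets span a dense subspace of $L^2(\omega^{2k})$. It is therefore enough to prove that $\mathcal M_k\subset\Lie(\cR_0)$ for $1\le k\le N$. For $k=1$ this follows from \eqref{one}.

For $k=2$, take two distinct normalized Hermite functions $f_1,f_2\in L^2(B)$, and orthonormal $e_1,\dots,e_4\in L^2(\omega\setminus B)$. Set
\[
b^1=|e_1\rangle\langle f_1|,\quad b^2=|e_2\rangle\langle f_2|,\quad b^3=|f_1\rangle\langle e_3|,\quad b^4=|f_2\rangle\langle e_4|,\qquad c^l=b^l\otimes I+I\otimes b^l .
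\]
The commutator of $\dG(b^l)$ with a two-body operator $\sum_{i<j}z_{ij}$ is $\sum_{i<j}[c^l,z]_{ij}$. Since $\widetilde w$ acts only in $L^2(B^2)$,
\[
[c^4,[c^3,[c^2,[c^1,\widetilde w]]]]=c^2c^1\,\widetilde w\,c^3c^4 .
\]
With \eqref{two}, this shows that $\Lie(\cR_0)$ contains
\[
\langle\widetilde w\xi,\xi\rangle\,a^*(e_1)a^*(e_2)a(e_4)a(e_3),\qquad\xi=\sqrt2\,\Pi(f_1\otimes f_2).
\]
As $\xi$ is an eigenfunction of the oscillator, $\langle\widetilde w\xi,\xi\rangle=\int w(y_1-y_2)|\xi|^2\neq0$. Conjugating by \eqref{one}, we obtain all of $\mathcal M_2$.

Finally, consider two monomials $Ya^*(e)\in\pm\mathcal M_k$ and $Y'a(e)\in\mathcal M_2$, where $e$ and all the modes occurring in $Y$ and $Y'$ are mutually orthogonal. For both statistics,
\[
[Ya^*(e),Y'a(e)]=-YY' .
\]
Each element of $\mathcal M_{k+1}$ has the form $\pm YY'$, and the result follows by induction.
\end{proof}

\section{Controllability of the $N$-body Schr\"odinger equation}\label{sec3}

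We say that {\em the wave equation is observable from $\omega$} if, for some $T_0,C>0$, the finite energy solutions of $z_{tt}=\Delta z$ in $\Omega$, with $z=0$ on $\partial\Omega$, satisfy
\[
\|\nabla z(0)\|^2+\|z_t(0)\|^2\le C\int_0^{T_0}\!\!\int_\omega|z_t|^2\,dx\,dt .
\]
This is a condition in $\Omega$, not in $\Omega^N$. It holds under the geometric control condition of \cite{BLR}. It also holds when $\omega$ contains a neighborhood in $\Omega$ of $\partial\Omega$ \cite{Lions}, and for every interval $\omega$ when $d=1$. Applied to $e^{i\sqrt\lambda t}f$ with Duhamel's formula, it yields
\begin{equation}\label{res}
\|f\|\le C\lambda^{-1/2}\|(\Delta+\lambda)f\|+C\|1_\omega f\|,\qquad f\in H^2\cap H^1_0(\Omega),\ \lambda\ge1 .
\end{equation}
Only \eqref{res} will be used.

\begin{thm}\label{thm1}
Let $\Omega$, $\omega$, $q$, $w$ and the profiles be as in Section \ref{sec2}, and assume that the wave equation is observable from $\omega$. For each $N\ge1$ there is a time $T_N<\infty$ with the following property. For any $T>T_N$, any $U\in\cU(\cH)$, any finite family $\psi_1,\dots,\psi_m\in\cH$ and any $\varepsilon>0$, there is a control $u\in C_c^\infty((0,T);\R^{2d+5})$ such that the propagator of \eqref{S1}--\eqref{S3} satisfies
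\[
\|U_u(T)\psi_l-U\psi_l\|<\varepsilon,\qquad l=1,\dots,m .
\]
If $\omega=\Omega$, one can take $T_N=0$.
\end{thm}

\begin{proof}
It suffices to find $T_N$ such that $\cR_{T_N}=\cU(\cH)$. Indeed, we can then approximate $e^{i(T-T_N)H}U$ in a time close to $T_N$, and apply the zero control until time $T$. The control can be made smooth and compactly supported, since $\|U_u(T)-U_{u'}(T)\|\le C\|u-u'\|_{L^1}$.

If $\omega=\Omega$, every self-adjoint operator of finite rank on $\cH$ is a local Hamiltonian, and Proposition \ref{prop1} gives $\cR_0=\cU(\cH)$. In the general case, we control an auxiliary system in which particles can be stored at the origin (Steps 1 to 3), and then show that \eqref{S1}--\eqref{S3} can imitate it (Step 4).

\step{Step 1. Absorption of one particle.}
When $N-k$ particles are stored at the origin, the other $k$ have the Hamiltonian
\[
H_k=\sum_{j=1}^k\big(-\Delta_j+q(x_j)+(N-k)w(x_j)\big)+\sum_{i<j\le k}w(x_i-x_j)\quad\text{on }\fh^{[k]} .
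\]
Thus $H_N=H$ and $H_0=0$. Define
\[
\nu_k=\sum_{j=1}^k1_\omega(x_j),\qquad L_k(t)=\exp\big(-t(iH_k+\nu_k/2)\big).
\]

\begin{lem}\label{lem1}
There are $C,c>0$ such that $\|L_k(t)\|\le Ce^{-ct}$ for $1\le k\le N$ and $t\ge0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem1}]
A contraction semigroup on a Hilbert space decays exponentially if the resolvent of its generator exists and is bounded on the imaginary axis \cite{Pr}. If the lemma fails, there are therefore $\lambda_n\in\R$ and unit vectors $v_n\in D(H_k)$ with $(H_k-\lambda_n-i\nu_k/2)v_n\to0$. Taking the imaginary part of the scalar product with $v_n$, we get
\begin{equation}\label{quasi}
1_\omega(x_j)v_n\to0\quad(1\le j\le k),\qquad(H_k-\lambda_n)v_n\to0 .
\end{equation}
As $H_k$ is bounded below, we may assume that $\lambda_n$ converges or tends to $+\infty$.

In the first case, compactness gives a nonzero eigenfunction $v$ of $H_k$ vanishing on $\omega^k$. The potential is locally bounded on the open set where $0,x_1,\dots,x_k$ are distinct, which has full measure. Each component of this set meets $\omega^k$: the set is connected if $d\ge2$, and if $d=1$ its components correspond to the orderings of these points. Unique continuation gives $v=0$, a contradiction.

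Assume now that $\lambda_n\to+\infty$, and drop the index $n$. Let $\Delta$ be the Laplacian of $\Omega^k$, and $f=(-\Delta-\lambda)v$. By \eqref{hardy} and \eqref{quasi},
\[
\|\nabla v\|\le C\lambda^{1/2},\qquad\|f\|\le C+C\sum_r\|r^{-\alpha}v\|\le C\lambda^{\alpha/2},
\]
where $r$ runs over the functions $|x_i-x_j|$ and $|x_j|$. We claim that
\begin{equation}\label{small}
\|f\|=o(\lambda^{1/2}).
\end{equation}
This is clear if $\alpha<1$. Let $\alpha=1$, so that $d\ge3$. For a smooth real vector field $Y$ on $\overline\Omega^k$, Rellich's identity reads
\begin{align*}
2\operatorname{Re}\big\langle f,\,Y\cdot\nabla v+\tfrac12(\operatorname{div}Y)v\big\rangle
&=2\operatorname{Re}\int(DY\,\nabla v)\cdot\nabla\bar v-\frac12\int(\Delta\operatorname{div}Y)|v|^2\\
&\quad-\int_{\partial(\Omega^k)}(Y\cdot\mathbf n)|\partial_{\mathbf n}v|^2 .
\end{align*}
It holds for finite sums of products of eigenfunctions, and extends to $v$ by density. First take $Y=(\tilde{\mathbf n}(x_1),\dots,\tilde{\mathbf n}(x_k))$, where $\tilde{\mathbf n}$ extends the outer normal of $\Omega$. This gives $\int|\partial_{\mathbf n}v|^2\le C\lambda$.

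Next take the Morawetz field $Y=\nabla\varphi$, with $\varphi=(r^2+R^2)^{1/2}$ and $R>0$. The function $\varphi$ is convex, with $|\nabla\varphi|\le2$ and $|\Delta\varphi|\le C/r$. Moreover $-\Delta^2\varphi$ equals
\[
\frac{(d-1)(d-3)}{\varphi^3}+\frac{6(d-3)R^2}{\varphi^5}+\frac{15R^4}{\varphi^7}
\]
if $r=|x_j|$, and four times this quantity if $r=|x_i-x_j|$. By \eqref{hardy}, the left side of the identity is $O(\lambda)$, uniformly in $R$. Hence
\[
\int_{\{r<R\}}|v|^2\le C\lambda R^3,\qquad R>0 .
\]
Summing over dyadic shells gives $\|v/r\|^2\le C\lambda R+R^{-2}$. With $R=\lambda^{-1/3}$ we obtain $\|f\|\le C\lambda^{1/3}$, and \eqref{small} follows.

Let $\Lambda_j$ be the spectral projection of $-\sum_{l\neq j}\Delta_l$ on $[0,\lambda-\lambda/(2k)]$, acting in $L^2(\Omega^k)$. Expand $v$ on the eigenfunctions of this operator, and apply \eqref{res} in the variable $x_j$. By \eqref{quasi} and \eqref{small},
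\[
\|\Lambda_jv\|\le C\lambda^{-1/2}\|f\|+C\|1_\omega(x_j)v\|\to0 .
\]
If $k=1$, then $\Lambda_1=I$. If $k\ge2$, the $\Lambda_j$ commute, and on the range of $\prod_j(I-\Lambda_j)$ we have $(k-1)(-\Delta)\ge(k-\frac12)\lambda$. So $\|\prod_j(I-\Lambda_j)v\|\le2k\|f\|/\lambda\to0$. In both cases $v\to0$, a contradiction.
\end{proof}

\step{Step 2. Absorption of all the particles into a memory.}
Let $\fm$ be the orthogonal sum of countably many copies of $L^2(\omega)$, called {\em registers}. By \eqref{exp},
\[
\cK:=(\fh\oplus\fm)^{[N]}=\bigoplus_{k=0}^N\fh^{[k]}\otimes\fm^{[N-k]} .
\]
Let $p_k$ be the projection on the $k$-th summand. The range of $p_N$ is $\cH$, and that of $p_0$ is $\fm^{[N]}$. Set $\bH=\bigoplus_kH_k\otimes I$.

A {\em gate} is either an operator $\Gamma(v)$ with $v\in\cU(L^2(\omega)\oplus\fm)$, or an element of $\cU(\fm^{[N]})$. Gates of the second kind are the identity on the range of $I-p_0$. A {\em protocol of duration $T$} is a finite product of gates and of operators $e^{-it\bH}$, where the times $t\ge0$ add up to $T$.

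We shall use the following protocol, which is a repeated interaction scheme in the sense of \cite{AP}. Given $\tau>0$ and $n\ge1$, let $\delta=\tau/n$, and choose $n$ registers, with sum $\ff$. Let $v_l$ be the rotation between $L^2(\omega)\subset\fh$ and the $l$-th of these registers, with cosine $e^{-\delta/2}$ and sine $\sigma=(1-e^{-\delta})^{1/2}$. The {\em sweep} is the protocol of duration $\tau$ defined by
\[
\bW=\Gamma(v_n)e^{-i\delta\bH}\cdots\Gamma(v_1)e^{-i\delta\bH}.
\]
It conserves the number of particles in $\fh\oplus\ff$. In the decomposition \eqref{exp}, it acts on the factors $(\fh\oplus\ff)^{[k]}$ and is the identity on the other registers. We regard $\fh^{[k]}$ as the subspace of $(\fh\oplus\ff)^{[k]}$ where $\ff$ is empty, and define on it
\[
L_{k,n}=p_k\bW,\qquad G^+_{k,n}=p_k\bW^*p_0\bW,\qquad G^-_{k,n}=p_k\bW p_0\bW^* .
\]

\begin{lem}\label{lem2}
Let $1\le k\le N$. As $n\to\infty$, $L_{k,n}\to L_k(\tau)$ strongly, and $G^\pm_{k,n}$ converges strongly to an operator $G_k^\pm(\tau)$. Moreover $\|I-G^\pm_k(\tau)\|\to0$ as $\tau\to\infty$.
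\end{lem}

\begin{proof}[Proof of Lemma \ref{lem2}]
For $\psi\in\fh^{[k]}$, the component of $\Gamma(v_1)\psi$ with $j$ particles in the register is
\begin{equation}\label{split}
\binom kj^{1/2}\Big(\big(e^{-\delta1_\omega/2}\big)^{\otimes(k-j)}\otimes(\sigma1_\omega)^{\otimes j}\Big)\psi .
\end{equation}
A register is used only once, so $L_{k,n}=M^n$ with $M=e^{-\delta\nu_k/2}e^{-i\delta H_k}$. By Trotter's formula, $M^l-L_k(l\delta)$ and its adjoint tend to $0$ strongly, uniformly in $l\le n$.

Let $G_k^l$ be defined like $G^+_{k,n}$, with only the first $l$ steps of the sweep. Then $0\le G^l_k\le I$, $G^l_0=1$, and $G_k^0=0$ for $k\ge1$. For an operator $Z$ on $\fh^{[k-1]}$, put $\mathcal J(Z)=k\,\Pi(Z\otimes1_\omega)\Pi$, so that $\mathcal J(I)=\nu_k$. The components \eqref{split} remain orthogonal during the later steps, and those with $j\ge2$ have squared norm $O(\delta^2)\|\psi\|^2$. Hence, with errors in operator norm,
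\[
G_k^l=M^*\big(G_k^{l-1}+\delta\,\mathcal J(G_{k-1}^{l-1})\big)M+O(\delta^2).
\]
Iterating this relation gives
\[
G_k^l=\delta\sum_{j=1}^l(M^*)^j\,\mathcal J(G^{l-j}_{k-1})\,M^j+O(\delta),\qquad l\le n .
\]
These are Riemann sums. By induction on $k$, $G^l_k-G_k^+(l\delta)\to0$ strongly, uniformly in $l\le n$, where $G_0^+=1$ and
\[
G_k^+(t)=\int_0^tL_k(s)^*\,\mathcal J\big(G^+_{k-1}(t-s)\big)\,L_k(s)\,ds .
\]
On the other hand, $I=L_k(t)^*L_k(t)+\int_0^tL_k(s)^*\nu_kL_k(s)\,ds$. Subtracting,
\[
\|I-G_k^+(t)\|\le\|L_k(t)\|^2+k\int_0^t\|L_k(s)\|^2\,\|I-G^+_{k-1}(t-s)\|\,ds .
\]
By Lemma \ref{lem1}, dominated convergence and induction on $k$, this tends to $0$ as $t\to\infty$.

Finally, $\bW^*=e^{i\delta\bH}\bW'e^{-i\delta\bH}$, where $\bW'$ is a sweep with $-\bH$ and $-\sigma$ in place of $\bH$ and $\sigma$, and with the registers in the reverse order. The same argument, with $L_k^*$ in place of $L_k$, treats $G^-_{k,n}$.
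\end{proof}

We fix $\tau$ such that
\begin{equation}\label{tau}
\|I-G^\pm_k(\tau)\|<16^{-N},\qquad1\le k\le N,
\end{equation}
and we set $T_N=2(N+1)\tau$.

\step{Step 3. Cancellation of the remainder.}
We identify an orthonormal family of $m$ vectors with an isometry defined on $\C^m$.

\begin{lem}\label{lem3}
For any isometry $\Psi:\C^m\to\cH$ and any $\varepsilon>0$, there are a protocol $\bU$ of duration $(N+1)\tau$ and an isometry $\Psi':\C^m\to\fm^{[N]}$ such that $\|\bU\Psi-\Psi'\|<\varepsilon$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem3}]
Say that an isometry $\Theta:\C^m\to\cK$ has {\em level $k$} if it occupies only finitely many registers and
\[
p_l\Theta=0\quad\text{for }l>k,\qquad\|(I-p_0)\Theta\|\le4^{-k}.
\]
Since $\|(I-p_0)\bW\Psi\|^2=\|\Psi^*(I-G^+_{N,n})\Psi\|$, Lemma \ref{lem2} and \eqref{tau} show that $\bW\Psi$ has level $N$ for $n$ large. An isometry of level $0$ takes its values in $\fm^{[N]}$. As protocols are unitary, errors add up. It is thus enough to show that a protocol of duration $\tau$ brings any $\Theta$ of level $k\ge1$ arbitrarily close to an isometry of level $k-1$.

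Let $\rho=4^{-k}$. Consider a sweep $\bW$ whose $n$ registers are not occupied by $\Theta$, and define
\begin{equation}\label{control}
\Xi=-p_0\,\bW^*\big(G_k^-(\tau)^{-1}L_k(\tau)\otimes I\big)\,p_k\Theta .
\end{equation}
This is the incoming wave. It has $k$ particles in $\ff$ and $N-k$ in the registers of $\Theta$. By \eqref{tau}, $\|\Xi\|\le2\rho$. As $\rho\le1/4$, we have the inequalities between $m\times m$ matrices
\[
\Xi^*\Xi\le4\rho^2\le1-\rho^2\le\Theta^*p_0\Theta .
\]
Take one more unused register. There is a map $\Xi'$ from $\C^m$ to the states having all $N$ particles in this register such that
\[
\Xi'^*\Xi'=\Theta^*p_0\Theta-\Xi^*\Xi .
\]
The ranges of $\Xi$ and $\Xi'$ are orthogonal. So $p_0\Theta$ and $\Xi+\Xi'$ are maps into $\fm^{[N]}$ with the same Gram matrix, and there is a gate $\bV\in\cU(\fm^{[N]})$ with $\bV p_0\Theta=\Xi+\Xi'$. We apply this gate and then the sweep. Since $\bW\Xi'=\Xi'$, the result is
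\[
\widetilde\Theta=\bW\bV\Theta=\Xi'+\bW\Xi+\bW(I-p_0)\Theta .
\]
In particular $\|(I-p_0)\widetilde\Theta\|\le3\rho$.

The number of particles in $\fh\oplus\ff$ is $0$ for $\Xi'$, $k$ for $\bW\Xi$, and $l$ for $\bW p_l\Theta$. Hence $p_l\widetilde\Theta=0$ for $l>k$, and by \eqref{control},
\[
p_k\widetilde\Theta=p_k\bW(p_k\Theta+\Xi)=\Big(\big(L_{k,n}-G^-_{k,n}\,G_k^-(\tau)^{-1}L_k(\tau)\big)\otimes I\Big)p_k\Theta .
\]
The map $p_k\Theta$ has finite rank and does not depend on $n$. By Lemma \ref{lem2}, $\|p_k\widetilde\Theta\|\to0$ as $n\to\infty$. For $n$ large, the isometric factor in the polar decomposition of $(I-p_k)\widetilde\Theta$ has level $k-1$, and its distance to $\widetilde\Theta$ tends to $0$.
\end{proof}

Let $U\in\cU(\cH)$, and let $\Psi:\C^m\to\cH$ be an isometry. A bar will denote complex conjugation. Lemma \ref{lem3}, applied to $\Psi$ and to $\overline{U\Psi}$, gives protocols $\bU_1,\bU_2$ and isometries $\Psi_1',\Psi_2'$. Since $\bH$ is real, $\overline{\bU_2^*}$ is a protocol with the same duration as $\bU_2$. Choose $\bV\in\cU(\fm^{[N]})$ with $\bV\Psi_1'=\overline{\Psi_2'}$. Then $\bU=\overline{\bU_2^*}\,\bV\,\bU_1$ is a protocol of duration $T_N$, and
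\begin{equation}\label{model}
\|\bU\Psi-U\Psi\|<2\varepsilon .
\end{equation}

\step{Step 4. Construction of the memory inside $\omega$.}
By density, we can modify the gates of $\bU$, keeping \eqref{model}, so that they involve only a finite-dimensional subspace $\fm'$ of $\fm$. More precisely, each gate becomes $e^{-i\dG(b)}$ with $b$ self-adjoint of finite rank on $L^2(\omega)\oplus\fm'$, or $e^{-i\mathbb A}$ with $\mathbb A$ self-adjoint on $\fm'^{[N]}$. Every factor of $\bU$ then preserves $\cK'=(\fh\oplus\fm')^{[N]}$.

Identify $\fm'$ isometrically with a space of functions in $C_c^\infty(\R^d)$ which are orthogonal to the affine functions. For $e\in\fm'$ and $n$ large, the function $e_n(x)=n^{d/2}e(nx)$ is supported in $\omega$. Define
\[
j_n(f\oplus e)=f+e_n,\qquad J_n=\Gamma(j_n):\cK'\to\cH .
\]
Then $\|J_n\|\le2^{N/2}$, and $J_n$ is the identity on $\cH$. Since $e_n\rightharpoonup0$, both $j_n^*j_n$ and $J_n^*J_n$ tend weakly to the identity. We claim that each factor $\mathbb F$ of $\bU$, of duration $t\ge0$, admits operators $F_n\in\cR_t$ such that
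\begin{equation}\label{imit}
F_nJ_n-J_n\mathbb F\to0\quad\text{strongly on }\cK'.
\end{equation}

For the gates, observe that $\dG(j_nbj_n^*)$ and $J_n\mathbb AJ_n^*$ are local Hamiltonians. As $b$ and $\mathbb A$ have finite rank, $b(j_n^*j_n-I)$ and $\mathbb A(J_n^*J_n-I)$ tend to $0$ strongly. Hence \eqref{imit} follows from \eqref{TK} and Proposition \ref{prop1}.

Consider now $\mathbb F=e^{-it\bH}$. Let $P_n$ be the orthogonal projection of $\fh$ on $j_n\fm'$. Write $\mathsf h=-\Delta+q$, and let $\mathsf w$ be the multiplication by $w(x_1-x_2)$. Set
\[
\mathsf h^n=(I-P_n)\,\mathsf h\,(I-P_n),\qquad\mathsf w^n=(I-P_n\otimes P_n)\,\mathsf w\,(I-P_n\otimes P_n),
\]
and $H^n=\sum_j\mathsf h^n_j+\sum_{i<j}\mathsf w^n_{ij}$. The operators $\mathsf hP_n$ and $\mathsf w(P_n\otimes P_n)$ are bounded, of finite rank, and take their values in $L^2(\omega)$ and $L^2(\omega^2)$ respectively. So $H^n-H$ is a local Hamiltonian, and $e^{-itH^n}\in\cR_t$ by Proposition \ref{prop1}.

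Let $f,f'$ be Dirichlet eigenfunctions of $-\Delta$, and $e,e'\in\fm'$. We have $P_n\to0$ strongly. Taylor's formula at the origin and scaling give
\[
\|P_nf\|=O(n^{-2-d/2}),\qquad\|\mathsf hP_n\|=O(n^2),\qquad\|\mathsf w(P_n\otimes P_n)\|=O(n^\alpha).
\]
Since $w\in L^2_{\rm loc}$ by \eqref{w}, we also have
\[
\|\mathsf w(f\otimes e_n)-(wf)\otimes e_n\|\le\|f\|_\infty\|e\|\sup_{|z|\le C/n}\|w(\cdot-z)-w\|_{L^2(\Omega)}\to0 .
\]
It follows that
\begin{gather*}
\mathsf h^nf\to\mathsf hf,\qquad\mathsf h^ne_n=0,\\
\mathsf w^n(f\otimes f')\to\mathsf w(f\otimes f'),\qquad\mathsf w^n(f\otimes e_n)-(wf)\otimes e_n\to0,\qquad\mathsf w^n(e_n\otimes e'_n)=0 .
\end{gather*}
These limits reproduce the terms of $\bH$; in particular, each stored particle creates the potential $w(x_j)$ which appears in $H_k$. Hence $H^nJ_n\psi-J_n\bH\psi\to0$ when $\psi$ is a projected product of eigenfunctions and of elements of $\fm'$. These vectors span a core of $\bH$ in $\cK'$, and \eqref{TK} gives \eqref{imit}.

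Composing the finitely many relations \eqref{imit}, we find $U_n\in\cR_{T_N}$ such that $U_nJ_n-J_n\bU\to0$ strongly. Since $J_n\Psi=\Psi$ and $J_nU\Psi=U\Psi$, \eqref{model} yields
\[
\limsup_{n\to\infty}\|U_n\Psi-U\Psi\|\le2^{1+N/2}\varepsilon .
\]
As $\Psi$ and $\varepsilon$ are arbitrary and $\cR_{T_N}$ is closed, $U\in\cR_{T_N}$. This proves Theorem \ref{thm1}.
\end{proof}

\section{Obstructions to controllability}\label{sec4}

The approximation in Theorem \ref{thm1} cannot be replaced by an equality, since smooth controls preserve $D(H)$. The next result gives two other limits. It applies to all real potentials $V\in L^1(0,T;L^\infty(\Omega))$ in \eqref{S1}, and we write $U_V(t)$ for the propagator.

\begin{thm}\label{thm2}
\textup{(i)} Assume that $\omega$ is not dense in $\Omega$. There are a unit vector $\psi\in\cH$ and $C>0$ such that $\|U_V(t)\psi-\psi\|\le Ct$ for every $V$ vanishing outside $\omega$. In particular, the conclusion of Theorem \ref{thm1} fails for small $T$.

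\textup{(ii)} Let $N\ge2$, and replace \eqref{w} by any real even function $w\in C^\infty(\R^d)$. For any $T>0$, any unit vector $\theta_0\in\cH$ and any $\varepsilon>0$, there is a unit vector $\theta_1\in\cH$ such that
\[
|\langle U_V(t)\theta_0,\theta_1\rangle|\le\varepsilon
\]
for all $t\in[0,T]$ and all $V$, even those acting on the whole of $\Omega$.
\end{thm}

\begin{proof}
(i) Take a unit vector $\psi\in\cH\cap C_c^\infty((\Omega\setminus\overline\omega)^N)$. The control term vanishes on its support, so $\frac d{dt}U_V(t)^*\psi=iU_V(t)^*H\psi$. The estimate follows with $C=\|H\psi\|$.

(ii) Only the values of $w$ on the bounded set $\Omega-\Omega$ matter. We may thus write $w(x)=\int e^{i\xi\cdot x}\hat w(\xi)\,d\xi$ with $\hat w\in L^1$. The interaction becomes
\[
\sum_{i<j}\int e^{i\xi\cdot x_i}\,e^{-i\xi\cdot x_j}\,\hat w(\xi)\,d\xi .
\]
Work in $\fh^{\otimes N}$, and expand $U_V(t)$ in a Dyson series with respect to the interaction. Without interaction, the propagator is a tensor product of one-particle unitary operators. Hence $U_V(t)$ is an integral of such tensor products against a measure of total variation at most $e^{C_0t}$, where $C_0=\binom N2\|\hat w\|_{L^1}$ does not depend on $V$.

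Choose mutually orthogonal subspaces $E_1,\dots,E_n$ of $\fh$ of dimension $N$, with orthogonal projections $Q_l$. Pick unit vectors $\xi_l\in E_l^{[N]}$, and set $\theta_1=n^{-1/2}\sum_l\xi_l$. For unit vectors $f_1,\dots,f_N\in\fh$, the Cauchy--Schwarz inequality gives
\[
|\langle f_1\otimes\dots\otimes f_N,\theta_1\rangle|\le n^{-1/2}\sum_{l=1}^n\|Q_lf_1\|\,\|Q_lf_2\|\le n^{-1/2}.
\]
Therefore $|\langle U_V(t)(f_1\otimes\dots\otimes f_N),\theta_1\rangle|\le e^{C_0T}n^{-1/2}$ for $t\le T$. It remains to approximate $\theta_0$ within $\varepsilon/2$ by a finite combination of product vectors, and then to take $n$ large.
\end{proof}

\end{document}
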